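# Branching Processes Determine the Approximability of Deterministic Robust Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient methods for robust policy optimization under an arbitrary prior return randomized policies, but applications such as treatment planning usually call for a deterministic rule. We determine exactly how well the best deterministic policy can be approximated in polynomial time. Let $T$ be the number of decisions, and let $Z$ be the size of generation $T$ in a branching process with Poisson(1) offspring. For every risk-averse rank-dependent objective $J$ with bounded weights, the approximation threshold is $\inf_Y J(ZY)/J(Y)$. Linear programming approaches this ratio from samples of the prior, and exceeding it is NP-hard even with known transitions. For the $k$-of-$N$ measure, the threshold is the expected minimum of $N-k+1$ independent copies of $Z$. For Conditional Value-at-Risk it is zero. We also find the exact thresholds for unbounded horizons under reward uncertainty, for lotteries over $K$ deterministic policies, and for all continuous law-invariant coherent objectives.

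## 1 Introduction

When the parameters of a Markov decision process (MDP) are uncertain, the value of a policy is a random variable, and a robust objective puts extra weight on its lower percentiles. Chen and Bowling [8] asked which such objectives can be optimized without restricting the prior. They showed that $k$-of-$N$ measures, and more generally measures with non-increasing, piecewise Lipschitz densities, can be optimized to any accuracy in polynomial time. Their result covers arbitrary uncertainty at a fixed horizon, and reward uncertainty at any horizon.

Their policies are equilibrium strategies in a zero-sum game, so they generally randomize. This matters in their motivating application, adaptive treatment strategies. A clinical guideline is expected to say which treatment follows a given history. The guarantee of a randomized policy does not carry over to a guideline obtained by fixing its coin flips. So the question of which objectives are tractable has to be asked again for deterministic policies.

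We answer it with matching upper and lower bounds. The computational cost of determinism is a random factor: an efficient algorithm can match the best deterministic policy after that policy's value has been multiplied by an independent variable $Z$, and in general it can do no better. This $Z$ is a generation size of a critical branching process. It has mean one, so a risk-neutral planner loses nothing. It is often zero, so a risk-averse planner does lose.

We first state the threshold and compute it for the standard objectives. We then attain it by rounding a flow relaxation, and prove it optimal with instances on which every deterministic policy generates the branching process. Finally, we treat long horizons, limited randomization, and more general objectives.

## 2 Background

### 2.1 Markov Decision Processes

An MDP $\mathcal M$ has finite state and action sets $S$ and $A$, an initial distribution, transition probabilities, and rewards. Decisions are made at times $0,\dots,H$, and we write $T=H+1$. Rewards lie in $[0,\Delta/T]$, so the expected cumulative reward $V^\pi_{\mathcal M}$ lies in $[0,\Delta]$.

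The MDP is drawn once from a prior. Its parameters are rational, and all of them may be uncertain and dependent. As in [8], the agent observes states and its own actions, but not $\mathcal M$ or the rewards. A **deterministic policy** maps each history to an action. We write $V^\pi$ for the random variable $V^\pi_{\mathcal M}$.

We use the sequence form [14]. A **sequence** $e$ is a list of at most $T$ state-action pairs, and $e'\sqsupseteq e$ means that $e'$ equals or extends $e$. A **history** is a pair $(e,s)$ with $e$ of length less than $T$. A **realization plan** is a vector $x\ge0$ with

$$x(\emptyset)=1,\qquad \sum_a x(e,s,a)=x(e)\quad\text{for every history }(e,s).$$

Let $c_{\mathcal M}(e)\geq 0$ be the product of the initial and transition probabilities along $e$ and the reward of its last pair, with $c_{\mathcal M}(\emptyset)=0$. A deterministic policy $\pi$ has a $0/1$ plan $x^\pi$, and $V^\pi_{\mathcal M}=\sum_e c_{\mathcal M}(e)x^\pi(e)$.

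### 2.2 Objectives for Parameter Uncertainty

Let $g$ be a non-increasing probability density on $[0,1]$, bounded by $L$. Let $u:[0,\infty)\to[0,\infty)$ be concave, non-decreasing, 1-Lipschitz and not identically zero, with $u(0)=0$. For an integrable $X\ge0$ with quantile function $q_X$, the **risk-averse rank-dependent objective** [16] is

$$J(X)=\int_0^1u(q_X(\eta))\,g(\eta)\,d\eta=\int_0^\infty w(\mathbb P[X>t])\,du(t),\qquad w(p)=\int_{1-p}^1 g. \tag{1}$$

The function $w$ is convex, with $w(0)=0$ and $w(1)=1$. Our algorithms evaluate $w$ and $J$ at unit cost.

Taking $u(t)=t$ gives the **non-increasing percentile measures** of [8], also called spectral measures [1]. The **$k$-of-$N$ measure** is the expected average of the $k$ smallest among $N$ independent copies of $X$. **Conditional Value-at-Risk** (CVaR) at level $\eta$ has $g$ uniform on $[0,\eta]$. Taking $g=1$ instead gives concave expected utility.

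Write $X\succeq X'$ if $\mathbb E\psi(X)\ge\mathbb E\psi(X')$ for every non-decreasing concave $\psi$. Let

$$W(X,X')=\int_0^\infty|\mathbb P[X>t]-\mathbb P[X'>t]|\,dt,$$

which is also the least value of $\mathbb E|X-X'|$ over couplings. The following facts are standard. Part (c) is the compound Poisson bound of risk theory [7].

**Lemma 1.** *For nonnegative integrable random variables:*

*(a) The order $\succeq$ is preserved by mixtures and independent sums. A constant $c\ge\mathbb EX$ satisfies $c\succeq X$.*

*(b) If each $X_j$ has the law of $X$ and $c_j\ge0$, then $\sum_jc_jX_j\succeq(\sum_jc_j)X$.*

*(c) Let $X_1,\dots,X_m$ be independent, with laws that add up on $(0,\infty)$ to the law of $X$. Then $\sum_iX_i\succeq\sum_{j=1}^{\nu}X^{(j)}$, where $\nu\sim\mathrm{Poisson}(1)$ and the copies $X^{(j)}$ of $X$ are all independent.*

*(d) If $X\succeq X'$, then $J(X)\ge J(X')$. Also, $J$ is convex under mixtures of laws and is $L$-Lipschitz in $W$. When $u(t)=t$, it is positively homogeneous and superadditive.*

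A proof is included in the supplemental material.

### 2.3 Earlier Approaches

**Uncertain MDPs.** Hardness is known for a single percentile [9] and for multi-model MDPs [19]. Benyamine et al. [6] characterize the objectives compatible with dynamic programming. Wu, Demeulemeester and Matuschke [20] study deterministic policies for the worst-case objective under budgeted uncertainty. They prove hardness results and give a constant-factor algorithm for a two-stage case. We know of no earlier exact threshold for deterministic policies under percentile measures.

**Poisson Thresholds.** Feige's bound for maximum coverage [11] and the correlation gap [2] both give the constant $1-1/e$. Dudycz et al. [10] and Barman, Fawzi and Fermé [5] obtain tight Poisson ratios for concave coverage, the latter through convex order. This is the closest earlier work. The case $T=1$, $g=1$ of our theorem is a variant of theirs, and our basic test is a version of their partition gadget. Our theorem covers any number of stages, as well as objectives that are nonlinear in the prior.

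**Rounding on Trees.** Our relaxation adapts the flow constraints of Garg, Konjevod and Ravi [12] for group Steiner trees, where top-down rounding reaches a group with probability of order one over the depth. Composing hardness gadgets along a tree goes back to Halperin and Krauthgamer [13]. To obtain exact constants, we need a sharp comparison of the entire distribution of the rounded value.

## 3 The Branching Ratio

Start with one individual, and let every individual have an independent Poisson(1) number of children. Let $Z_t$ be the size of generation $t$. Then $Z_0=1$, $\mathbb EZ_t=1$ and $\operatorname{Var}Z_t=t$. In products such as $Z_tY$, the factors are always independent. The **branching ratio** of $J$ is

$$\alpha_T(J)=\inf\left\{\frac{J(Z_TY)}{J(Y)}:\ Y\ge0\text{ bounded},\ J(Y)>0\right\}. \tag{2}$$

It is at most one, since $Y\succeq Z_TY$ by Jensen's inequality.

Let $\mathrm{OPT}$ be the maximum of $J(V^\pi)$ over deterministic policies. Call a ratio $\rho$ **achievable** if some randomized algorithm, given samples from the prior and any $\delta,\beta>0$, returns with probability at least $1-\beta$ a deterministic policy satisfying

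$$J(V^\pi)\ge\rho\cdot\mathrm{OPT}-\delta.$$

Its running time must be polynomial in the size of an MDP, $\Delta/\delta$ and $\log(1/\beta)$. The polynomial may depend on $\rho$, $J$ and $T$.

**Theorem 1.** *Fix $T\ge1$ and an objective $J$ of the form (1).*

*(i) Every ratio below $\alpha_T(J)$ is achievable under arbitrary transition and reward uncertainty.*

*(ii) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no ratio above $\alpha_T(J)$ is achievable. This holds even if only the rewards are uncertain and the prior is an explicit finite list.*

Section 4 proves the theorem. For percentile measures, the infimum in (2) reduces to one parameter.

**Proposition 1.** *If $u(t)=t$, then*

$$\alpha_T(J)=\inf_{p:\,w(p)>0}\ \frac1{w(p)}\int_0^\infty w\big(p\,\mathbb P[Z_T>t]\big)\,dt. \tag{3}$$

*This equals one only for the expectation. It equals zero for CVaR at every level $\eta<1$. For the $k$-of-$N$ measure,*

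$$\alpha_T=\mathbb E\min\big\{Z_T^{(1)},\dots,Z_T^{(N-k+1)}\big\}, \tag{4}$$

*where the copies are independent. As $T\to\infty$, this is asymptotic to $(2/T)^{N-k}/(N-k+1)$.*

The calculation is in the supplemental material. Thus $k$-of-$N$ measures always admit a constant-factor approximation at a fixed horizon, while CVaR, which they approximate, never does. Some rounded values of (4) are:

| Measure | $T=1$ | $T=2$ | $T=3$ |
|---|---|---|---|
| 1-of-2 | 0.476 | 0.319 | 0.241 |
| 1-of-5 | 0.102 | 0.024 | 0.008 |

For expected utility, conditioning on $Y$ gives $\alpha_T=\inf_{y>0}\mathbb Eu(yZ_T)/u(y)$. With $u(t)=\min(t,1)$, this is the survival probability $\mathbb P[Z_T>0]$. The familiar $1-1/e$ is the first term of that sequence.

## 4 Matching Bounds

### 4.1 A Flow Relaxation

Optimizing over randomized policies is too weak a relaxation. Suppose there is one decision with $n$ actions, and a uniformly random action pays one while the others pay zero. Under the 1-of-2 measure, randomization earns $1/n$, while every deterministic policy earns $1/n^2$. The relaxation must distinguish a small sure payoff from a small chance of a large one.

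Fix a finite set $\mathcal Y$ of positive levels. A **flow** for an MDP $\mathcal M$ and a plan $x$ is a family $f(e,y)\ge0$, $y\in\mathcal Y$, such that for every sequence $e$,

$$\sum_{e'\sqsupseteq e}\sum_y f(e',y)\le x(e),\qquad \sum_y y\,f(e,y)\le c_{\mathcal M}(e)\,x(e). \tag{5}$$

Its **promised value** is the random variable $Y$ that equals $y$ with probability $\sum_ef(e,y)$, and zero otherwise. The first constraint at $e=\emptyset$ makes this well defined.

A deterministic policy can promise, with certainty, any level $y\le V^\pi_{\mathcal M}$. To do so, take

$$f(e,y)=c_{\mathcal M}(e)\,x^\pi(e)/V^\pi_{\mathcal M} \tag{6}$$

at that level, and zero at the others. This flow has total mass one and vanishes on all extensions of any $e$ with $x^\pi(e)=0$. Both constraints in (5) follow.

To **round** a plan $x$, choose $\pi(e,s)=a$ with probability $x(e,s,a)/x(e)$, independently at every history. If $x(e)=0$, choose arbitrarily. The result is a random deterministic policy.

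**Lemma 2.** *Fix $\mathcal M$, a plan $x$, and a flow with promised value $Y$. Over the randomness of the rounding, $V^\pi_{\mathcal M}\succeq Z_TY$.*

*Proof.* For $e$ with $x(e)>0$, define

$$V_e=c_{\mathcal M}(e)+\sum_sV_{(e,s,\pi(e,s))}, \tag{7}$$

omitting the sum when $e$ has length $T$. Define $Y_e$ and $Y_e^\circ$ by

$$\mathbb P[Y_e=y]=\sum_{e'\sqsupseteq e}\frac{f(e',y)}{x(e)},\qquad \mathbb P[Y_e^\circ=y]=\frac{f(e,y)}{x(e)}\qquad(y\in\mathcal Y),$$

with the remaining mass at zero. By (5), these are probability laws and $c_{\mathcal M}(e)\ge\mathbb EY_e^\circ$.

We show by induction on $t$ that $V_e\succeq Z_tY_e$ when $e$ has length $T-t$. For $t=0$, we have $Y_e=Y_e^\circ$, and Lemma 1(a) applies.

Let $t\ge1$. The terms of (7) are independent. The constant term dominates $Z_{t-1}Y_e^\circ$, because $\mathbb EZ_{t-1}=1$. The term for state $s$ is a mixture of the variables $V_{(e,s,a)}$ with weights $x(e,s,a)/x(e)$. By induction it dominates $Z_{t-1}Y_{e,s}$, where

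$$\mathbb P[Y_{e,s}=y]=\sum_a\ \sum_{e'\sqsupseteq(e,s,a)}\frac{f(e',y)}{x(e)}\qquad(y\in\mathcal Y).$$

Actions of weight zero contribute nothing to this sum, by (5).

On $(0,\infty)$, the laws of $Y_e^\circ$ and of all the $Y_{e,s}$ add up to the law of $Y_e$. This remains true after each variable is multiplied by an independent $Z_{t-1}$. Therefore

$$V_e\ \succeq\ \sum_{j=1}^{\nu}Z_{t-1}^{(j)}Y_e^{(j)}\ \succeq\ \Big(\sum_{j=1}^{\nu}Z_{t-1}^{(j)}\Big)Y_e.$$

The first step is Lemma 1(a) and (c). The second is Lemma 1(b), applied conditionally on $\nu$ and the $Z_{t-1}^{(j)}$. The sum in parentheses has the law of $Z_t$, which completes the induction. Finally, $V_\emptyset=V^\pi_{\mathcal M}$ and $Y_\emptyset=Y$. $\square$

### 4.2 Attaining the Ratio

Because $J$ is convex in the law, we cannot maximize it over flows by convex programming. Instead we enumerate coarse lower bounds on the tail of the promised value. The same convexity then works in our favor when we round.

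Rescale so that $\Delta=1$. This replaces $u(t)$ by $u(\Delta t)/\Delta$ and $\delta$ by $\delta/\Delta$, and leaves $\alpha=\alpha_T(J)$ unchanged. Fix a rational $\epsilon\in(0,1/2)$ and put $\tau=\delta/(3+2L)$, which we may assume is less than one.

1. Sample MDPs $\mathcal M_1,\dots,\mathcal M_n$, where $n=O(\tau^{-2}(D\log|A|+\log(2/\beta)))$ and $D$ is the number of histories. Let $\hat J(\pi)$ be the objective under the empirical prior.
2. Use the levels $y_j=(1-\epsilon)^j$ for $0\le j\le m$, where $m$ is least with $y_m\le\tau$. Let $\theta_j$ be the least multiple of $1/n$ with $w(\theta_j)\ge y_j$. Put $\Theta=\{0,\theta_0,\dots,\theta_m\}$.
3. For each sequence $p_0\le\dots\le p_m$ in $\Theta$, use linear programming to look for one plan $x$ and a flow $f_i$ for each $\mathcal M_i$ such that
$$\frac1n\sum_{i}\sum_e\sum_{y\ge y_j}f_i(e,y)\ge p_j\qquad(0\le j\le m). \tag{8}$$
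4. Round each plan found $\lceil\tau^{-1}\ln(2/\beta)\rceil$ times. Return the policy with the largest $\hat J$.

*Proof of Theorem 1(i).* Step 3 considers at most $4^{m+1}=(2/\tau)^{O(1/\epsilon)}$ sequences. Each program has polynomial size for fixed $T$, so the running time is polynomial.

The Dvoretzky–Kiefer–Wolfowitz inequality [15] says that an empirical distribution function has uniform error above $\tau$ with probability at most $2e^{-2n\tau^2}$. There are $|A|^D$ deterministic policies. So with probability at least $1-\beta/2$, all of them satisfy $|\hat J(\pi)-J(V^\pi)|\le L\tau$. Fix such a sample.

For a multiple $p$ of $1/n$, let $\lfloor p\rfloor_\Theta$ be the largest element of $\Theta$ not exceeding $p$. Then

$$w(\lfloor p\rfloor_\Theta)\ge(1-\epsilon)w(p)-\tau. \tag{9}$$

This is trivial if $w(p)<y_m$. Otherwise, the largest level $y_j\le w(p)$ has $y_j\ge(1-\epsilon)w(p)$ and $\theta_j\le p$.

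Let $\pi^*$ be optimal. Let $Y^*$ be its value under the empirical prior, rounded down to a level or to zero. Concavity of $u$ and $u(\tau)\le\tau$ give $u(Y^*)\ge(1-\epsilon)u(V^{\pi^*})-\tau$ pointwise. Hence

$$J(Y^*)\ge(1-\epsilon)\hat J(\pi^*)-\tau.$$

By (6), the program with $p_j=\lfloor\mathbb P[Y^*\ge y_j]\rfloor_\Theta$ is feasible. Consider whichever solution the algorithm finds for it, and let $Y$ be the promised value of $f_i$ for a uniformly random $i$. Setting $y_{m+1}=0$, we obtain from (8) and (9) that

$$J(Y)=\sum_{j=0}^m\big(u(y_j)-u(y_{j+1})\big)\,w(\mathbb P[Y\ge y_j])\ge(1-\epsilon)J(Y^*)-\tau.$$

Now round this solution. Let $\bar V=V^\pi_{\mathcal M_i}$, with both $\pi$ and $i$ random. Lemma 2, mixed over $i$, gives $\bar V\succeq Z_TY$. The law of $\bar V$ is the average over $\pi$ of the empirical law of $V^\pi$. So Lemma 1(d) gives

$$\mathbb E_\pi\hat J(\pi)\ge J(\bar V)\ge J(Z_TY)\ge\alpha J(Y)\ge\alpha(1-\epsilon)^2\hat J(\pi^*)-2\tau.$$

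Since $\hat J\in[0,1]$, each rounding scores at least this expectation minus $\tau$ with probability at least $\tau$. Some repetition does so with probability at least $1-\beta/2$. Adding the sampling error, the returned policy has objective at least $(\alpha-2\epsilon)\mathrm{OPT}-(3+2L)\tau$. As $\epsilon$ was arbitrary, this proves (i). $\square$

### 4.3 Hardness of Exceeding the Ratio

A **Label Cover** instance is a bipartite graph on $Q\cup B$, with a map $\phi_{qb}:\Sigma\to\Lambda$ on each edge. A labeling assigns elements of $\Sigma$ to $Q$ and elements of $\Lambda$ to $B$. It satisfies the edge $(q,b)$ if $\phi_{qb}$ sends the label of $q$ to the label of $b$.

**Theorem 2** ([3, 17]). *For every $\gamma>0$, there are finite sets $\Sigma,\Lambda$ for which it is NP-hard to distinguish instances where some labeling satisfies every edge from instances where no labeling satisfies more than a $\gamma$ fraction.*

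We use this to build a family tree whose growth the policy controls. With a satisfying labeling, every individual has exactly one child. Without a good labeling, the policy cannot coordinate births, and they become independent. The resulting statement involves no objective.

**Theorem 3.** *Fix $T\ge1$, $\epsilon>0$, and a variable $Y\ge0$ with finitely many rational values and rational probabilities. For explicit priors in which only rewards are uncertain and $\Delta$ is polynomially bounded, it is NP-hard to distinguish the following cases.*

- *Yes: some deterministic Markov policy has $V^\pi$ distributed exactly as $Y$.*
- *No: every deterministic policy has $W(V^\pi,Z_TY)\le\epsilon$.*

*Proof.* We reduce from Theorem 2, using constants $d\ge2$ and $\gamma$ that are chosen at the end.

**Tests.** To draw a test, let $b$ be the $B$-endpoint of a uniformly random edge. Draw independent uniform neighbors $q_1,\dots,q_d$ of $b$. Independently, draw a uniformly random function $\chi:\Lambda\to[d]$. An answer $a\in\Sigma$ in slot $i$ has *projected label* $\phi_{q_ib}(a)$. It *passes* if $\chi$ maps this label to $i$.

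**The MDP.** The actions are $\Sigma$. At each time $t$, a fresh uniform query $(i_t,v_t)\in[d]\times Q$ is drawn, and the agent gives an answer $a_t$. The state records the current query and all earlier queries and answers. These dynamics are known.

The prior draws $Y$ and an independent test for every word $\sigma$ over $[d]$ of length less than $T$. Only the last decision is rewarded. Its reward is $(d|Q|)^TY$ if both of the following hold for every $t$, and zero otherwise:

- $v_t$ is the vertex $q_{i_t}$ of the test at $(i_0,\dots,i_{t-1})$;
- $a_t$ passes in slot $i_t$ of that test.

Since $d$, $T$, $|\Sigma|$ and $|\Lambda|$ are constants, the states and the support of the prior can be listed in polynomial time.

Fix a deterministic policy and the tests. Each word of length $T$ determines the unique query sequence that meets the first condition, and hence the policy's answers. Say that the word *survives* if all these answers pass. Let $X\le d^T$ be the number of survivors. Every query sequence has probability $(d|Q|)^{-T}$, so

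$$V^\pi=XY,$$

with $X$ independent of $Y$.

**Yes case.** Answer each query according to a satisfying labeling. In any test, all slots then have the same projected label, so exactly one passes. Hence $X=1$.

**No case.** Take functions $F,F':Q\to\Sigma$ and distinct slots $i,j$. For a random test,

$$\mathbb P\big[\phi_{q_ib}(F(q_i))=\phi_{q_jb}(F'(q_j))\big]\le\gamma. \tag{10}$$

To see this, label $Q$ by $F$, and label each $b$ by $\phi_{q'b}(F'(q'))$ for a random neighbor $q'$. The left side of (10) is the expected fraction of edges that this labeling satisfies.

Given the tests at the proper prefixes of $\sigma$, the policy's answer in slot $i$ of test $\sigma$ is a fixed function of $q_i$. By (10) and a union bound, except with probability $d^{T+2}\gamma$, every test has $d$ distinct projected labels.

The projected labels depend only on the sampled vertices, and not on the functions $\chi$. Condition on vertices for which the labels within each test are distinct. All pass indicators are then independent Bernoulli$(1/d)$ variables. Thus $X$ has the law of $Z_T^{[d]}$, the size of generation $T$ in the branching process with Binomial$(d,1/d)$ offspring. Removing the conditioning gives

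$$W(X,Z_T^{[d]})\le d^{2T+2}\gamma.$$

As $d\to\infty$, the generating function $(1+(z-1)/d)^d$ tends to $e^{z-1}$ uniformly on $[0,1]$. The $T$-fold iterates converge too, so $Z_T^{[d]}\to Z_T$ in distribution. All means equal one, so Scheffé's lemma applied to the tails gives convergence in $W$. Since $W(XY,Z_TY)\le\mathbb EY\cdot W(X,Z_T)$, it suffices to choose $d$ large and then $\gamma$ small. $\square$

*Proof of Theorem 1(ii).* Let $\rho>\alpha_T(J)$. By (2) and continuity in $W$, there is a $Y$ as in Theorem 3 with $\rho J(Y)>J(Z_TY)$. Choose $\epsilon,\delta>0$ with $\rho J(Y)-\delta>J(Z_TY)+L\epsilon$.

In the Yes case, an algorithm achieving $\rho$ returns, with high probability, a policy worth at least $\rho J(Y)-\delta$. Its value is therefore at distance greater than $\epsilon$ from $Z_TY$ in $W$, by a constant margin. No such policy exists in the No case. The law of a policy's value can be computed from the explicit prior, so we can distinguish the two cases. $\square$

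**Uncertain Transitions.** If the initial distribution and transitions may depend on the model, we can draw only $i_t$ uniformly and let the model supply $v_t=q_{i_t}$. A final reward of $d^TY$ then gives the same value $XY$. So with such uncertainty, Theorem 3 holds with $\Delta$ constant.

## 5 Long Horizons, Lotteries, and General Objectives

**Long Horizons.** Under reward uncertainty, the algorithm of [8] is polynomial in the horizon. For deterministic policies in that setting, the best possible ratio is obtained by ignoring risk altogether.

**Theorem 4.** *Let $u(t)=t$ and $g_{\min}=\lim_{\eta\uparrow1}g(\eta)$. Suppose only rewards are uncertain, and the horizon is part of the input, in unary. The ratio $g_{\min}$ is achievable by solving the mean MDP. No larger ratio is achievable unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof.* We have $g_{\min}p\le w(p)\le p$, so $g_{\min}\mathbb EX\le J(X)\le\mathbb EX$. An optimal deterministic policy for the mean MDP maximizes $\mathbb EV^\pi$, and so has objective at least $g_{\min}\mathrm{OPT}$. Estimating each mean reward to within $\delta/(2T)$ loses at most $\delta$.

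For the converse, let $\zeta_T=\mathbb P[Z_T>0]$, which tends to zero. Taking $p=1$ in (3) and using convexity of $w$ gives $\alpha_T\le w(\zeta_T)/\zeta_T$. This bound tends to $g_{\min}$. Apply Theorem 1(ii) with a large fixed $T$. $\square$

**Lotteries.** A **$K$-lottery** is a distribution over at most $K$ deterministic policies. Its value in each MDP is the weighted average of their values. We keep the best deterministic policy as the benchmark, and ask how much this limited randomization helps. Let $\bar Z$ be the average of $K$ independent copies of $Z_T$.

**Theorem 5.** *Fix $K$. If the algorithm may return a $K$-lottery, Theorem 1 and formulas (3) and (4) hold with $\bar Z$ in place of $Z_T$.*

For $k$-of-$N$, the central limit theorem then gives a threshold of $1-(c+o(1))\sqrt{T/K}$ as $K\to\infty$. Here $c$ is the expected maximum of $N-k+1$ independent standard normal variables.

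**General Objectives.** The factor $Z_T$ is not tied to the form (1). If the additive error is held constant, it governs risk-averse objectives in general.

**Theorem 6.** *Let $J$ be any $W$-continuous function of the law of an integrable $X\ge0$, such that $X\succeq X'$ implies $J(X)\ge J(X')$. Fix $T$ and $\Delta=1$, and allow arbitrary uncertainty. For every fixed $\delta>0$, a polynomial-time algorithm returns, with high probability, a deterministic policy $\pi$ such that*

$$J(V^\pi)\ge J(Z_TV^{\pi^*})-\delta\quad\text{for every deterministic }\pi^*.$$

*If $J$ is also positively homogeneous and not identically zero, this guarantees $\alpha_T(J)\,\mathrm{OPT}-\delta$. In that case, for each $\rho>\alpha_T(J)$ there is a $\delta>0$ for which guaranteeing $\rho\,\mathrm{OPT}-\delta$ is NP-hard.*

This includes every $W$-continuous law-invariant coherent risk measure, written as a utility. The supplemental material proves Theorems 5 and 6.

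## 6 Conclusion

All the percentile measures that Chen and Bowling showed to be tractable can be optimized to any accuracy over randomized policies. Over deterministic policies, only the expectation keeps this property. For each of the others, the exact approximation threshold is found by applying the objective to a critical branching process. Our fixed-horizon algorithm returns history-dependent policies. The hardness results also apply to deterministic Markov policies, but the exact threshold for that smaller class at a fixed $T\ge2$ remains open.

## References

[1] C. Acerbi. Spectral measures of risk: a coherent representation of subjective risk aversion. *Journal of Banking and Finance*, 2002.

[2] S. Agrawal, Y. Ding, A. Saberi, and Y. Ye. Correlation robust stochastic optimization. *SODA*, 2010.

[3] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 1998.

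[4] K. B. Athreya and P. E. Ney. *Branching Processes*. Springer, 1972.

[5] S. Barman, O. Fawzi, and P. Fermé. Tight approximation guarantees for concave coverage problems. *STACS*, 2021.

[6] A. Benyamine, J. Grand-Clément, M. Petrik, M. I. Jordan, and A. Durmus. Dynamic programming for epistemic uncertainty in Markov decision processes. *ICML*, 2026.

[7] H. Bühlmann, B. Gagliardi, H. U. Gerber, and E. Straub. Some inequalities for stop-loss premiums. *ASTIN Bulletin*, 1977.

[8] K. Chen and M. Bowling. Tractable objectives for robust policy optimization. *NIPS*, 2012.

[9] E. Delage and S. Mannor. Percentile optimization for Markov decision processes with parameter uncertainty. *Operations Research*, 2010.

[10] S. Dudycz, P. Manurangsi, J. Marcinkowski, and K. Sornat. Tight approximation for proportional approval voting. *IJCAI*, 2020.

[11] U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 1998.

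[12] N. Garg, G. Konjevod, and R. Ravi. A polylogarithmic approximation algorithm for the group Steiner tree problem. *Journal of Algorithms*, 2000.

[13] E. Halperin and R. Krauthgamer. Polylogarithmic inapproximability. *STOC*, 2003.

[14] D. Koller, N. Megiddo, and B. von Stengel. Fast algorithms for finding randomized strategies in game trees. *STOC*, 1994.

[15] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 1990.

[16] J. Quiggin. A theory of anticipated utility. *Journal of Economic Behavior and Organization*, 1982.

[17] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 1998.

[18] R. T. Rockafellar and S. Uryasev. Conditional value-at-risk for general loss distributions. *Journal of Banking and Finance*, 2002.

[19] L. N. Steimle, D. L. Kaufman, and B. T. Denton. Multi-model Markov decision processes. *IISE Transactions*, 2021.

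[20] F. Wu, E. Demeulemeester, and J. Matuschke. Robust deterministic policies for Markov decision processes under budgeted uncertainty. arXiv:2412.12879, 2024.

## Supplemental Material

### A Proof of Lemma 1

Parts (a) and (b) follow from conditioning and Jensen's inequality.

For (c), let $S_n$ be a sum of $n$ independent copies of $X_i$. A concave $\psi$ satisfies $\psi(s+a+b)+\psi(s)\le\psi(s+a)+\psi(s+b)$ for $a,b\ge0$. So $n\mapsto\mathbb E\psi(S_n)$ is concave, and Jensen's inequality gives $X_i\succeq S_\nu$. Apply this independently for each $i$. The resulting sum has Laplace transform

$$\exp\Big(-\sum_i\mathbb E[1-e^{-\lambda X_i}]\Big)=\exp\big(-\mathbb E[1-e^{-\lambda X}]\big),$$

which is that of $\sum_{j\le\nu}X^{(j)}$.

For (d), convexity and the Lipschitz bound follow from the second expression in (1). A non-increasing density is a mixture of uniform densities on intervals $[0,\eta]$. By the variational formula for CVaR [18], $J(X)$ is therefore a mixture of the quantities

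$$\sup_c\big\{c-\eta^{-1}\mathbb E(c-u(X))_+\big\}.$$

Each respects $\succeq$, because $-(c-u(\cdot))_+$ is non-decreasing and concave. When $u(t)=t$, each is positively homogeneous. Each is then also superadditive, by subadditivity of the positive part. $\square$

### B Proof of Proposition 1

Write $Z=Z_T$, and let $a$ be the right side of (3). Taking $Y\sim\mathrm{Bernoulli}(p)$ shows that $\alpha_T\le a$. Conversely, write a finitely supported $Y$ as $\sum_jc_j\mathbf 1[Y\ge y_j]$ with $c_j\ge0$. By superadditivity,

$$J(ZY)\ge\sum_jc_jJ(Z\mathbf 1[Y\ge y_j])\ge a\sum_jc_jw(\mathbb P[Y\ge y_j])=aJ(Y).$$

Continuity extends this to every bounded $Y$, proving (3).

If $w$ is the identity, (3) equals $\mathbb EZ=1$. Otherwise, convexity gives $w(p)<p$ throughout $(0,1)$, and taking $p=1$ shows that $\alpha_T<1$.

For CVaR, $w(p)=(p-1+\eta)_+/\eta$. Since $\mathbb P[Z>0]<1$, some $p\in(1-\eta,1]$ has $p\,\mathbb P[Z>0]\le1-\eta$. The integral in (3) then vanishes.

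For $k$-of-$N$, put $r=N-k+1$. Counting how many of the $k$ smallest samples exceed a threshold gives

$$w(p)=\tfrac1k\,\mathbb E\big(\mathrm{Bin}(N,p)-(N-k)\big)_+,\qquad w'(p)=\tfrac Nk\,\mathbb P[\mathrm{Bin}(N-1,p)\ge r-1].$$

Retain each success independently with probability $\theta\in[0,1]$. If there were at least $r-1$ successes, the first $r-1$ all remain with probability $\theta^{r-1}$. Hence $w'(\theta p)\ge\theta^{r-1}w'(p)$, and integration gives $w(\theta p)\ge\theta^rw(p)$.

As $p\downarrow0$, $w(p)$ is asymptotic to a positive multiple of $p^r$, so $w(\theta p)/w(p)\to\theta^r$. This quotient is at most $\theta$ by convexity, and $\int\mathbb P[Z>t]\,dt=1$. Dominated convergence now yields $\alpha_T=\int_0^\infty\mathbb P[Z>t]^r\,dt$, which is (4). The derivations of (3) and (4) used only that $Z\geq0$ has mean one.

Finally, let $\zeta_T=\mathbb P[Z_T>0]$. The theorems of Kolmogorov and Yaglom [4] state that $\zeta_T\sim2/T$, and that $\zeta_TZ_T$, conditioned on $Z_T>0$, converges in law to a mean-one exponential variable. These conditional variables all have mean one, so they converge in $W$. The expected minimum of $r$ independent copies therefore tends to $1/r$. Thus $\alpha_T\sim\zeta_T^{\,r-1}/r$. $\square$

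### C Proof of Theorem 5

**Algorithm.** In Step 4, let each candidate be the uniform lottery over $K$ independent roundings. Multiply the sample size by $K$, so that the union bound covers all $|A|^{KD}$ such lotteries. For a fixed MDP with promised value $Y$, Lemmas 1 and 2 give

$$\frac1K\sum_{\kappa=1}^KV^{\pi_\kappa}_{\mathcal M}\ \succeq\ \frac1K\sum_{\kappa=1}^KZ_T^{(\kappa)}Y^{(\kappa)}\ \succeq\ \bar ZY.$$

The proof of Theorem 1(i) applies with this in place of Lemma 2.

**Hardness.** Use the instances of Theorem 3. The Yes case is unchanged. In the No case, a lottery with weights $\lambda_\kappa$ has value $Y\sum_\kappa\lambda_\kappa X_\kappa$, where $X_\kappa$ counts the survivors of policy $\kappa$.

Apply (10) to every pair of policies. Except with probability $K^2d^{T+2}\gamma$, no projected label occurs in two different slots of the same test. Condition on sampled vertices with this property. Group the pass indicators of all $K$ policies by test, slot and projected label. Indicators in one group are equal, and different groups are independent Bernoulli$(1/d)$ variables.

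Given all indicators outside one group, $\sum_\kappa\lambda_\kappa X_\kappa$ is an affine function of the indicators in that group, with nonnegative coefficients. By Lemma 1(b), replacing those indicators by independent copies can only raise the sum in the order $\succeq$. Do this for every group in turn. The $X_\kappa$ become independent copies of $Z_T^{[d]}$. Averaging over cyclic shifts of the weights, again by Lemma 1(b), shows that their plain average $\bar Z^{[d]}$ dominates the weighted sum.

Accounting for the exceptional event, the lottery's objective is at most

$$J(\bar Z^{[d]}Y)+L\,\mathbb EY\cdot K^2d^{2T+2}\gamma.$$

For large $d$ and then small $\gamma$, this is arbitrarily close to $J(\bar ZY)$. Given $\rho$ above the claimed threshold, choose $Y$ with $\rho J(Y)>J(\bar ZY)$. Evaluating the returned lottery to constant accuracy then distinguishes the two cases. Formulas (3) and (4) for $\bar Z$ were covered in Section B. $\square$

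### D Proof of Theorem 6

The relation $X\succeq X'$ holds exactly when $\mathbb E\min(X,c)\ge\mathbb E\min(X',c)$ for all $c\ge0$. Laws on $[0,1]$ form a compact set under $W$, and $Y\mapsto Z_TY$ is continuous. So there is a $\xi>0$ such that, for all $X,Y$ with values in $[0,1]$,

$$\Big(\forall c\ge0:\ \mathbb E\min(X,c)\ge\mathbb E\min(Z_TY,c)-\xi\Big)\ \Longrightarrow\ J(X)\ge J(Z_TY)-\delta/2. \tag{11}$$

Otherwise, a limit of counterexamples would have $X\succeq Z_TY$ and $J(X)<J(Z_TY)$. Choose an integer $m\ge6/\xi$ so large that laws on $[0,1]$ within distance $1/m$ have objectives within $\delta/4$. Put $\tau=1/(2m^3)$.

Run the algorithm of Section 4.2 with levels $\{1/m,\dots,1\}$ and $\Theta=\{0,1/m,\dots,1\}$. With high probability, every policy's empirical law is within $1/m$ of its true law. We add one enumeration. For every set of at most $T/\tau$ sequences, we also solve each program with $x(e)=1$ imposed on that set. This is polynomial for fixed $\delta$.

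Let $\pi^*$ maximize $J(Z_TV^{\pi^*})$. Call a history *heavy* if $\pi^*$ reaches it with probability greater than $\tau$ under the empirical prior. There are at most $T/\tau$ heavy histories, and their prefixes are heavy. One of the programs forces the actions of $\pi^*$ at these histories, and uses the rounded empirical tail of $V^{\pi^*}$ in (8). It is feasible by (6).

Let $Y$ be the promised value of the solution found, for a random sampled MDP. Sampling, rounding values and rounding probabilities each cost at most $1/m$. So the quantile coupling gives $\mathbb E(V^{\pi^*}-Y)_+\le3/m$. Define

$$G_c(\pi)=\frac1n\sum_i\min(V^\pi_{\mathcal M_i},c).$$

By Lemma 2, for every $c\ge0$,

$$\mathbb E_\pi G_c(\pi)\ge\mathbb E\min(Z_TY,c)\ge\mathbb E\min(Z_TV^{\pi^*},c)-3/m.$$

The rounded policy agrees with $\pi^*$ at heavy histories. Its other relevant choices fall into independent subtrees, rooted at the first non-heavy histories consistent with $\pi^*$. The probabilities $b_j$ of reaching these roots satisfy $b_j\le\tau$ and $\sum_jb_j\le1$. Changing the choices in subtree $j$ changes $G_c$ by at most $b_j$. The Efron–Stein inequality gives $\operatorname{Var}G_c\le\sum_jb_j^2\le\tau$.

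By Chebyshev's inequality, with probability at least $1-m^3\tau=1/2$, all of $G_{1/m},\dots,G_1$ are within $1/m$ of their means. The function $c\mapsto G_c$ is non-decreasing, 1-Lipschitz, zero at zero and constant for $c\ge1$. On this event, therefore, $G_c\ge\mathbb E_\pi G_c-2/m$ for all $c$. Returning to the true prior costs another $1/m$. The total error is at most $6/m\le\xi$, so (11) applies.

With high probability, some repetition produces such a policy. Selecting the best candidate by its empirical objective loses at most a further $\delta/2$. This proves the algorithmic claim.

For hardness, choose $Y$ as in Theorem 3 with $\rho J(Y)>J(Z_TY)$. Use the version of that theorem with uncertain transitions and constant $\Delta$. By continuity of $J$, a small enough $\epsilon$ leaves a constant gap between $\rho\,\mathrm{OPT}$ in the Yes case and $\mathrm{OPT}$ in the No case. By homogeneity, dividing all rewards by $\Delta$ keeps the gap constant. Any smaller $\delta$ gives the claim. $\square$
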